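# Matroid Intersection with Real Weights in a Subquadratic Number of Rank Queries

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an algorithm for the weighted matroid intersection problem whose number of rank queries is subquadratic and does not depend on the weights. For two matroids on $n$ elements, given by rank oracles, and arbitrary real weights, it always returns an optimal solution and makes $O(n^{11/6}\log^8 n)$ rank queries in expectation. The algorithm is randomized. Its remaining work is strongly polynomial, but we do not claim that this work is subquadratic. To our knowledge, all earlier subquadratic query bounds for the problem require integer weights and grow with the largest weight.

The algorithm decomposes the range of the weights rather than the weights themselves. Each round handles, all at once, a range of scales on which only a few elements matter. The round either is solved by local searches or splits the instance into independent parts.

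As an application, the rank-maximal matroid intersection problem is solved with the same expected number of rank queries, whatever the number of ranks.

**Keywords** Matroid Intersection, Real Weights, Rank Oracle, Strongly Polynomial Algorithms

## 1 Introduction

An instance of the *weighted matroid intersection problem* consists of two matroids $\mathbf M_1,\mathbf M_2$ on a common ground set $S$ and a function $w\colon S\to\mathbb R$. The task is to find a set of maximum weight that is independent in both. The problem goes back to Edmonds [8], and it contains the assignment problem and the optimal arborescence problem.

We write $n=|S|$, and $r$ for the smaller of the two ranks. For integer weights, $W$ denotes the largest absolute weight. The notation $\tilde O$ hides powers of $\log n$.

The unweighted problem can be solved with subquadratically many rank queries [6], and even independence queries [2, 3]. Huang, Kakimura and Kamiyama [18] showed that integer weights cost at most a factor $W$, by decomposing a weighted instance into $W$ unweighted ones. Tu [29] obtained a subquadratic number of rank queries with only a factor $\log W$. These results leave open whether the weights have to enter a subquadratic bound at all. Table 1 summarizes the situation.

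**Table 1** Exact algorithms for general matroids.

| Algorithm | Weights | Oracle | Queries |
|---|---|---|---|
| Chakrabarty et al. [6] | none | rank | $\tilde O(n\sqrt r)$ |
| Huang–Kakimura–Kamiyama [18] | integer | independence | $O(Wnr^{1.5})$ |
| Fujishige–Zhang [15], Shigeno–Iwata [27] | integer | independence | $O(n^2\sqrt r\log rW)$ |
| Lee–Sidford–Wong [22] | integer | independence | $\tilde O(n^2\log nW)$ |
| Ene–Nguyen [10] | integer | independence | $\tilde O(nr\log W)$ expected |
| Tu [29] | integer | rank | $\tilde O(nr^{3/4}\log rW)$ |
| Lawler [21], Iri–Tomizawa [19], Brezovec et al. [5] | real | independence | $O(nr^2)$ |
| Successive shortest paths (Section 2.3) | real | rank | $\tilde O(nr)$ |
| **This paper** | real | rank | $O(n^{11/6}\log^8 n)$ expected |

### 1.1 Our Contribution

We show that the dependence on the weights can be removed while the number of rank queries stays subquadratic.

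**Theorem 1** *There is a randomized algorithm that, given rank oracles for two matroids on $n$ elements and arbitrary real weights, always returns a maximum-weight common independent set. It makes $O(n^{11/6}\log^8 n)$ rank queries in expectation. Its other work consists of polynomially many arithmetic operations and comparisons, and for rational weights all numbers have polynomial length.*

For $r=\Theta(n)$, we know of no earlier weight-independent bound below $n^2$. Replacing the weights by equivalent integers [14] does not give one, since those integers may have polynomially many bits.

The theorem has limits. It concerns rank queries, not independence queries or total running time. Scaling algorithms remain cheaper when the weights are integers with few bits, and successive shortest paths remain cheaper when $r\le n^{5/6}$. A gap to the unweighted bound $\tilde O(n^{3/2})$ also remains.

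### 1.2 Our Technique

We maintain an approximate weight-splitting in the sense of Frank [13]. Its error can be divided by a power of $n$ with $\tilde O(n^{3/2})$ queries. The difficulty is that real weights may involve about $n$ unrelated orders of magnitude. Three ideas deal with this.

**Skipping scales.** Once the error is small, large gaps between split weights can never close again. These gaps cut the elements into *blocks*, and the split weights of a block can be moved together without any query. We move the blocks so that all but $O(b)$ elements have as small an error as possible, where $b\approx n^{2/3}$. We then correct those $O(b)$ elements exactly, across all their scales at once. A halving argument on the blocks shows that $\tilde O(n/b)$ such rounds suffice, apart from final rounds on disjoint parts of the instance.

**Pinning.** Correcting $b$ elements takes $O(b)$ augmentations, each of which could explore the whole instance. We therefore *pin* a random set of elements: their split weights stay fixed, and an augmenting path may stop at them. This makes the searches local. The imbalance left at the pinned elements is then cancelled by one unweighted computation. If some exact solution changes few split weights, then few pinned elements lie among those, and almost all of the imbalance cancels.

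**Splitting.** Otherwise the round changes more than $s\approx n^{5/6}$ split weights. We then set aside $O(b)$ elements, and the instance falls into independent parts. This happens $\tilde O(n/s)$ times. Each element set aside is put back at the end with $\tilde O(n)$ queries.

The three main costs are $(n/b)\,n^{3/2}$, $(n/b)\,bs$ and $(n/s)\,bn$. Each equals $n^{11/6}$.

### 1.3 Relation to Other Algorithms

The decomposition in [18] also passes to the matroids of maximum-weight bases and solves unweighted problems in them. It lowers the weights one unit at a time, except for geometric weights, where it jumps from one weight to the next. Our rounds jump over many distinct weights, and the jumps are chosen adaptively. The reduction in [7] concerns approximate solutions and has a different aim.

Several ingredients are known.

- Treating large gaps as permanent and skipping idle scales is the principle behind strongly polynomial flow algorithms [24, 28].
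- Our scaling step is the auction of [15, 27], finished by shortest paths as in [4, 16, 29].
- Finding exchanges by binary search is due to [6, 23].
- Our shortest-path routine uses Eppstein's closest-pair technique [11].
- The spanning forests that position the blocks come from [1, 9, 25]. Gupta and Talwar [17] use trees in a similar way to satisfy most equations of a system.
- Stopping a local search at a random place appears in local connectivity algorithms [12].

The new parts are the use of pinning for exact real-weighted augmentation, the splitting step, and their combination with the skipping of scales.

### 1.4 Application: rank-maximal matroid intersection

In the *rank-maximal matroid intersection problem* [18], each element has a rank in $\{1,\dots,R\}$. The goal is a common independent set whose numbers of elements of rank $1,2,\dots,R$ form a lexicographically largest sequence. This extends rank-maximal matching [20]. The algorithm of [18] solves $R$ unweighted problems and makes $O(Rnr^{1.5})$ independence queries. Theorem 1 gives a subquadratic expected number of rank queries for every $R$.

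### 1.5 Outline

Section 2 fixes the notation and states the subroutines. Section 3 presents the pinning algorithm, and Section 4 the main algorithm. The subroutines are implemented in Section 5. Section 6 treats rank-maximal solutions.

## 2 Preliminaries

### 2.1 Matroids

Let $\mathbf M$ be a matroid on $V$, and let $Y$ be a base. A pair $(u,v)$ with $u\in Y$ and $v\notin Y$ is an *exchange pair* of $Y$ if $Y-u+v$ is a base. We then call $u$ and $v$ *partners*. For *prices* $p\colon V\to\mathbb R$, a base is *$p$-maximum* if it maximizes $p(Y)=\sum_{v\in Y}p(v)$.

The following facts are standard; see [26, Chapters 39 and 40] and [18, Lemma 1].

**Lemma 1**

(i) *$Y$ is $p$-maximum if and only if $p(u)\ge p(v)$ for every exchange pair $(u,v)$ of $Y$.*

(ii) *The $p$-maximum bases are the bases of a matroid $\mathbf M^p$. It is a direct sum of minors of $\mathbf M$, one on each class of elements of equal price.*

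(iii) *Let $u_1,\dots,u_k\in Y$ and $v_1,\dots,v_k\notin Y$ be distinct. Suppose that each $(u_i,v_i)$ is an exchange pair, and that no $(u_i,v_j)$ with $i<j$ is one. Then replacing the $u_i$ by the $v_i$ gives a base.*

A *probe* takes a base, an element and an ordered list of elements. It returns the first partner of that element in the list, if there is one.

**Lemma 2**

(i) *A probe takes $O(\log|V|)$ rank queries.*

(ii) *If one price is changed, a $p$-maximum base can be restored by one probe and at most one exchange. If the price of $u\in Y$ is lowered, the exchange, if any, removes $u$.*

*Proof* An element $u\in Y$ has a partner in $X\subseteq V\setminus Y$ exactly when $(Y-u)\cup X$ has full rank. An element $v\notin Y$ has a partner in $X\subseteq Y$ exactly when $(Y\setminus X)+v$ is independent. Binary search gives (i).

For (ii), let the price of $u\in Y$ be lowered, and let $v$ be a partner of $u$ of highest price. If there is none, every base contains $u$. Among bases containing $u$, the base $Y$ is still best. For a base $Y'$ avoiding $u$, symmetric exchange gives $z\in Y'\setminus Y$ such that $Y-u+z$ and $Y'+u-z$ are bases. With the old prices, $p(Y'+u-z)\le p(Y)$, so $p(Y')\le p(Y-u+v)$. Thus one of $Y$ and $Y-u+v$ is maximum.

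Raising a price outside $Y$ is dual to this case. The other changes need no exchange. □

To *fix* a set $X$ relative to $Y$ is to contract $X\cap Y$ and delete $X\setminus Y$. This preserves the exchange pairs outside $X$. The exchange pairs in $\mathbf M^p$ are those of $\mathbf M$ with equal prices. To work in a direct summand, we complete its base by any base of the other summands. Hence a probe in any matroid obtained by these operations, or by duality, is one probe in $\mathbf M$ with a shortened list. From now on we count probes.

### 2.2 Matroid Intersection

An *instance* is a matroid $\mathbf M$ of rank $m$ on $2m$ *nodes*. The nodes are partitioned into $m$ *links* $e=\{e^1,e^2\}$, and each link has a weight $w(e)$.

Relative to a base $Y$, a link is *empty*, *balanced* or *overfull* if $|Y\cap e|$ is $0$, $1$ or $2$, respectively. Let $q(Y)$ be the number of overfull links, which equals the number of empty links. The base is *balanced* if $q(Y)=0$. We require every instance to have a balanced base.

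A *state* is a pair $(p,Y)$ in which $Y$ is a $p$-maximum base. The *error* of a link is
$$|w(e)-p(e^1)+p(e^2)|.$$
A *shift* is a vector $d$ on the nodes with $d(e^1)=d(e^2)$ for every link, and we write $d(e)$ for this value. Adding a shift to the prices changes no error.

For a base $Y^\circ$, put $\Delta(p,Y^\circ)=\max_Y p(Y)-p(Y^\circ)\ge0$. If $Y^\circ$ is $p$-maximum, then for all $p'$,
$$\Delta(p',Y^\circ)\le\sum_v|p'(v)-p(v)|.\tag{1}$$

The given problem becomes an instance as follows.

1. Add a set $D$ of $r$ elements of weight zero.
2. Let $\mathbf M'_\ell$ be the truncation to rank $r$ of the direct sum of $\mathbf M_\ell$ and the free matroid on $D$. The common bases of $\mathbf M_1',\mathbf M_2'$ are the common independent sets of $\mathbf M_1,\mathbf M_2$ padded from $D$.
3. Let $\mathbf M=\mathbf M_1'\oplus(\mathbf M_2')^*$, and link the two copies of each element.

A rank query to $\mathbf M$ takes $O(1)$ original queries. Balanced bases $Y$ correspond to common bases $B=\{e: e^1\in Y\}$, and $B=D$ gives one of them.

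If all errors vanish, then $p(Y)=w(B)+\sum_e p(e^2)$ for every balanced $Y$. **So it suffices to find a balanced state without errors.** In Frank's terms, $w_1(e)=p(e^1)$ and $w_2(e)=-p(e^2)$ then form an optimal weight-splitting.

Let $N$ be the least power of two with $N\ge\max\{64,4n\}$. Every instance below has at most $N$ nodes. We set
$$b=\lceil N^{2/3}\rceil,\qquad s=\lceil N^{5/6}\rceil.$$

### 2.3 Subroutines

The next four lemmas are proved in Section 5.

**Lemma 3** *Given a state $(p,Y)$ with $q=q(Y)$ and a set $Z$ of links, the procedure* Settle$(Z)$ *returns a state $(p',Y')$ with the following properties.*

(i) *$p'-p$ is a shift that vanishes on $Z$. Every link outside $Z$ is balanced, and $q(Y')\le q$.*

(ii) *$\|p'-p\|_\infty\le\Delta(p,Y^\circ)-\Delta(p',Y^\circ)$ for every balanced base $Y^\circ$.*

(iii) *It uses $O(qm\log^2N)$ probes. If each link is put into $Z$ independently with probability $\mu$, it uses $O(q^2\mu^{-1}\log^2N)$ probes in expectation.*

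The $\tilde O(nr)$ bound in Table 1 follows. Take any state of the original instance without errors. It has at most $r$ overfull links, and we apply Settle$(\emptyset)$.

**Lemma 4** *Given a state $(p,Y)$, the procedure* Flush *uses $O(m^{3/2})$ probes and returns a $p$-maximum base $Y'$ with $q(Y')\le q(Y)$. Moreover, $q(Y')\le q(Y^\dagger)+\sqrt m$ for every $p$-maximum base $Y^\dagger$.*

**Lemma 5** *Given a balanced state with errors at most $\eta$, the procedure* Refine *returns a balanced state with errors at most $\eta/N^{15}$. It changes each price by at most $N^3\eta$ and uses $O(m^{3/2}\log^3N)$ probes.*

For a spanning forest $T$ of a multigraph, let $T[e]$ be the path in $T$ between the ends of the edge $e$.

**Lemma 6** *There is $\Lambda=O(\log^3N)$ with the following property. For every multigraph with at most $N$ edges, a list of spanning forests can be computed in polynomial time such that, for every edge set $B$, some forest $T$ in the list has at most $\Lambda|B|$ edges $e$ for which $\{e\}\cup T[e]$ meets $B$.*

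## 3 Pinning Algorithm

This section deals with a state that has few unbalanced links, and tries to balance it by a shift. The prices are arbitrary reals.

For a shift $d$, let $\sigma(d)$ be the least number of links that must be removed to make $d$ constant. Note that $\sigma(d-d')\le\sigma(d)+\sigma(d')$. We allow the algorithm to stop early once its total shift has $\sigma>s$.

**Algorithm 1: Pinning algorithm**

**Input:** a state $(p_0,Y)$ with $q(Y)\le2b$.

**Output:** a state $(p,Y)$ with $q(Y)\le 2b$ such that $p-p_0$ is a shift, and either $Y$ is balanced or $\sigma(p-p_0)>s$.

**Step 1.** Set $p:=p_0$.

**Step 2.** While $q(Y)>8\sqrt m$ and $\sigma(p-p_0)\le s$, but at most $\log_2N$ times, do the following.

- (2-1) Put each link into $Z$ independently with probability $\mu=q(Y)/(32s)$.
- (2-2) Apply Settle$(Z)$.
- (2-3) Apply Flush.

**Step 3.** If $\sigma(p-p_0)\le s$, apply Settle$(\emptyset)$. Return $(p,Y)$.

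### 3.1 Analysis

The output condition follows from Lemmas 3(i) and 4. Flush changes no price, so Lemma 3(ii) also gives
$$\|p-p_0\|_\infty\le\Delta(p_0,Y^\circ)\quad\text{for every balanced base }Y^\circ.\tag{2}$$

The next lemma says that a pinned link does harm only if an exact solution needs to change its price.

**Lemma 7** *Let $(p,Y)$ be a state. Let $(p^*,Y^*)$ be a balanced state such that $p^*-p$ is a shift, and let $K$ be the set of links on which this shift is nonzero. If* Settle$(Z)$ *turns $(p,Y)$ into $(p',Y')$, then some $p'$-maximum base has at most $2|Z\cap K|$ overfull links.*

*Proof* Start from $(p^*,Y^*)$, and reset the prices of the nodes of the links in $Z\cap K$ to their values under $p$. By Lemma 2 this takes at most $2|Z\cap K|$ exchanges, and each creates at most one overfull link.

Now apply Settle$(Z)$, and call the result $(p^\dagger,Y^\dagger)$. Then $q(Y^\dagger)\le2|Z\cap K|$, and $p^\dagger-p$ is a shift that vanishes on $Z$.

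Thus $d=p'-p^\dagger$ is a shift that vanishes on $Z$. Both $Y'$ and $Y^\dagger$ contain exactly one node of every link outside $Z$, so $d(Y')=d(Y^\dagger)$. Consequently
$$p'(Y^\dagger)-p'(Y')=p^\dagger(Y^\dagger)-p^\dagger(Y')\ge0,$$
and $Y^\dagger$ is $p'$-maximum. □

Call the input of Algorithm 1 *light* if there is a balanced state $(p^*,Y^*)$ such that $p^*-p_0$ is a shift with $\sigma(p^*-p_0)\le s$. Otherwise call it *heavy*.

**Lemma 8** *On a light input, Algorithm 1 uses*
$$O\bigl((m^{3/2}+\min\{b,m\}\,s)\log^3N\bigr)$$
*probes in expectation. On a heavy input it uses at most $O(bm\log^2N)$ further probes, and it always ends with $\sigma(p-p_0)>s$.*

*Proof* Consider an iteration of Step 2 that starts with $q$ overfull links. By Lemmas 3 and 4 it uses $O(qs\log^2N+m^{3/2})$ probes in expectation, and $q\le\min\{2b,m\}$. Step 3 uses $O(q(Y)\,m\log^2N)$ probes.

Suppose that the input is heavy. If Step 3 applies Settle$(\emptyset)$, the resulting state is balanced, so it has $\sigma(p-p_0)>s$. If it does not, this inequality already holds. The claims for heavy inputs follow.

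Suppose that the input is light, with witness $p^*$. At the start of an iteration, $\sigma(p^*-p)\le2s$. After adding a constant to $p^*$, the set $K$ of Lemma 7 therefore has at most $2s$ links. This set is determined before $Z$ is drawn. By Lemmas 7 and 4, the expected number of overfull links after the iteration is at most
$$2\mu\cdot2s+\sqrt m\le q/8+q/8=q/4.$$

Let $Q_j$ be $q(Y)$ after $j$ iterations if these take place and both loop conditions still hold, and let $Q_j=0$ otherwise. Then $\mathbb E\,Q_j\le2b/4^j$. If Step 3 applies Settle$(\emptyset)$, then either $q(Y)\le8\sqrt m$ or $q(Y)=Q_{\log_2N}$. So Step 3 uses $O(m^{3/2}\log^2N)$ probes in expectation. □

## 4 Main Algorithm

For $\tau>0$, join two nodes if their prices differ by at most $\tau$, and call the connected components the *$\tau$-clusters*. Prices in different $\tau$-clusters differ by more than $\tau$. Prices within a cluster $C$ differ by at most $|C|\tau$.

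The following recursive procedure solves an instance except on a set $F$ of *frozen* links. A call with $\eta>0$, without its recursive calls, is a *round*.

**Algorithm 2: Solve$(\mathbf M,p,Y,\eta)$**

**Input:** a balanced state with errors at most $\eta$.

**Output:** prices $p$, a base $Y$ and a set $F$ of links such that

- (a) every link outside $F$ is balanced and has error zero, and
- (b) $p(u)\ge p(v)$ for every exchange pair $(u,v)$ of $Y$ with no node in a link of $F$.

**Step 1.** If $\eta=0$, return $(p,Y,\emptyset)$. Otherwise apply Refine, and set $\epsilon:=\eta/N^{15}$ and $\gamma:=N^6\epsilon$.

**Step 2.** Call the $N^{12}\epsilon$-clusters *blocks* and the $N^4\epsilon$-clusters *cells*. In each block choose a largest cell, its *core*. Let $A_0$ be the set of links that have a node outside all cores. If $|A_0|>b$, return Solve$(\mathbf M,p,Y,\epsilon)$.

**Step 3.** Let $H$ be the multigraph whose vertices are the cores and whose edges are the links outside $A_0$. A function $\pi$ on the cores gives each node of a core $C$ the price $\pi(C)$, and so gives each edge of $H$ an error.

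- (3-1) For each forest $T$ in the list of Lemma 6, choose $\pi_T$ so that all edges of $T$ have error zero. In each tree of $T$, give one core the current price of one of its nodes. Let $\epsilon_T$ be the $(b+1)$-th largest error of an edge of $H$ under $\pi_T$, or zero if $H$ has at most $b$ edges.
- (3-2) Choose $T$ minimizing $\epsilon_T$, and set $\epsilon':=\epsilon_T$. Let $A$ consist of $A_0$ and the $b$ edges of largest error under $\pi_T$ (all edges, if there are fewer).
- (3-3) Give the nodes of links outside $A$ their prices under $\pi_T$. For a node of a link in $A$, raise its price by $\gamma$ if it is in $Y$, and lower it by $\gamma$ otherwise.
- (3-4) For each $e\in A$, change $p(e^1)$ so that $e$ has error zero, and update $Y$ by Lemma 2.

**Step 4.** Apply Algorithm 1, and let $d$ be the shift that it adds. If $\sigma(d)\le s$, return Solve$(\mathbf M,p,Y,\epsilon')$.

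**Step 5.** Split the instance as follows.

- (5-1) Freeze the links of $A$ and all unbalanced links. Let $\mathbf M'$ be obtained from $\mathbf M$ by fixing their nodes.
- (5-2) Group the other links by their value of $d$. Let $V_1,\dots,V_t$ be the node sets of the groups, in increasing order of $d$.
- (5-3) For each $i$, call Solve$\bigl((\mathbf M')^p|V_i,\ p,\ Y\cap V_i,\ \epsilon'\bigr)$, where $p$ is the price vector at the end of Step 4. Add $2iN^4\epsilon'$ to the returned prices on $V_i$.
- (5-4) Return these prices, the union of the returned bases with the fixed nodes of $Y$, and all frozen links.

The whole algorithm runs Solve and then restores the frozen links.

**Algorithm 3: Main algorithm**

**Step 1.** Build the instance of Section 2.2. Let $p:=0$, and let $Y$ be the balanced base that corresponds to $D$.

**Step 2.** Set $(p,Y,F):=\mathrm{Solve}(\mathbf M,p,Y,\max_e|w(e)|)$.

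**Step 3.** Give each node of a frozen link the largest current price if it is in $Y$, and the smallest otherwise.

**Step 4.** For each $e\in F$, change $p(e^1)$ so that $e$ has error zero, and update $Y$ by Lemma 2.

**Step 5.** Apply Settle$(\emptyset)$, and return $\{e\in S: e^1\in Y\}$.

### 4.1 Analysis

We first check that a round is well defined and moves the prices only slightly. In this section, step numbers refer to Algorithm 2 unless stated otherwise.

**Lemma 9** *In every round the following hold.*

(1) *If Step 3 is reached, it produces a state with $q(Y)\le2b$ and errors at most $\epsilon'$, and $\epsilon'\le3\gamma$.*

(2) *Steps 3 and 4 together change each price by at most $N^8\epsilon$.*

(3) *Each recursive call receives a valid input.*

(4) *Each block of a round called directly by this round is contained in a block of this round.*

*Proof* Let $p$ and $Y^\circ$ be the prices and the base in Step 2. For a node $v$ in a core $C$, put $o(v)=\pi_T(C)-p(v)$. This value is zero at one node of each tree of $T$. It varies by at most $|C|N^4\epsilon$ within a core $C$, and by at most $\epsilon$ across an edge of $T$. Hence
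$$|o(v)|\le N^5\epsilon+N\epsilon\le\gamma.$$
So Step (3-3) changes each price by at most $\gamma$, and all errors under $\pi_T$ are at most $\epsilon+2\gamma\le3\gamma$. In particular, $\epsilon'\le3\gamma$.

We claim that $Y^\circ$ is still maximum after Step (3-3). Let $(u,v)$ be an exchange pair, so that $p(u)\ge p(v)$.

- If $u$ belongs to a link of $A$, its price rises by $\gamma$, and that of $v$ rises by at most $\gamma$. The case in which $v$ belongs to a link of $A$ is symmetric.
- Otherwise both nodes lie in cores. If they lie in the same core, they get equal prices. If not, they lie in different blocks, and $p(u)-p(v)>N^{12}\epsilon>2\gamma$.

Lemma 1(i) proves the claim.

Step (3-4) makes at most $|A|\le2b$ exchanges. Afterwards the links of $A$ have error zero and the others have error at most $\epsilon'$. This proves (1).

Step 3 changes each price by at most $4\gamma$. By (1) and (2) of Sections 2.2 and 3.1, the shift in Step 4 satisfies $\|d\|_\infty\le4N\gamma$. Since $4\gamma+4N\gamma\le N^8\epsilon$, statement (2) follows.

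Statement (3) is clear for the calls in Steps 2 and 4. In Step 5, every node that is not fixed lies in a core $C$ and has price $\pi_T(C)+d(e)$, where $e$ is its link. By statement (2), nodes of different blocks still have different prices. Hence nodes of equal price lie in the same group. By Lemma 1(ii), $(\mathbf M')^p$ is the direct sum of its restrictions to the sets $V_i$. The set $Y\cap V_i$ is a balanced base of the $i$-th summand. It is $p$-maximum, since all bases of the summand have the same price. This proves (3).

A directly called round has input bound at most $3\gamma$. Its Refine changes each price by at most $3N^3\gamma$, and its blocks are $\tau$-clusters with $\tau\le3\gamma$. So each price moves by at most $N^{10}\epsilon$ between the two computations of blocks. As $N^{12}\epsilon-2N^{10}\epsilon>3\gamma$, statement (4) follows. □

A round is *splitting* if it reaches Step 5. It is *final* if it makes the call in Step 4 with $\epsilon'=0$. Every other round is *continuing*: it calls one more round on the same instance.

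**Lemma 10** *There are $O(N\log^4N/b)$ continuing rounds and $O(N\log N/s)$ splitting rounds. The instances of the final rounds have pairwise disjoint sets of links. In total, $O(bN\log N/s)$ links are frozen.*

*Proof* Consider a continuing round. By Lemma 9(4), the blocks of the next round partition each present block into *children*. Choose a largest child in each block, and call the nodes outside the chosen children *demoted*. The block of a demoted node shrinks by a factor of at least two. By Lemma 9(4), each node is demoted at most $\log_2N$ times in the whole computation. It is therefore enough to show that more than $b/\Lambda$ nodes are demoted, where we may assume $\Lambda\ge1$.

*Case 1: the call is made in Step 2.* The next Refine changes each price by at most $N^3\epsilon$, and the next blocks are $N^{-3}\epsilon$-clusters. Different cells are more than $N^4\epsilon$ apart, so each child lies in one cell. No child is thus larger than the core of its block. The number of demoted nodes is then at least the number of nodes outside the cores, which is at least $|A_0|>b$.

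*Case 2: the call is made in Step 4, with $\epsilon'>0$.* Let $\bar p$ be the prices in Step 2 of the next round, and let $\bar\epsilon=\epsilon'/N^{15}$. For each core $C$, let $\pi(C)$ be the price under $\bar p$ of some node in the chosen child of its block. Let $B$ be the set of edges of $H$ that have a demoted node.

Under $\bar p$, errors are at most $\bar\epsilon$, and prices within a child differ by at most $N^{13}\bar\epsilon$. So every edge outside $B$ has error at most $3N^{13}\bar\epsilon=3\epsilon'/N^2$ under $\pi$.

Suppose that $|B|\le b/\Lambda$. By Lemma 6, the list contains a forest $T$ such that $\{e\}\cup T[e]$ avoids $B$ for all but at most $b$ edges $e$. Consider such an edge $e$. If $e\in T$, its error under $\pi_T$ is zero. Otherwise that error is the absolute value of the signed sum of the weights around the cycle $\{e\}\cup T[e]$. The values of $\pi$ cancel around this cycle, so the sum is at most $N\cdot3\epsilon'/N^2<\epsilon'$ in absolute value. Hence $\epsilon_T<\epsilon'$, contrary to Step (3-2). Thus $|B|>b/\Lambda$, and more than $b/\Lambda$ nodes are demoted.

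Next consider a splitting round. More than $s$ links have a value of $d$ other than a fixed most frequent value. Each of them is either frozen or passed to an instance with at most half as many links. This happens to a link at most $1+\log_2N$ times, which bounds the number of splitting rounds. Each such round freezes at most $2b+4b$ links.

Finally, no round is called below a final round, and the calls in Step 5 have disjoint sets of links. □

In particular, the recursion terminates.

**Lemma 11** Solve *returns an output satisfying* (a) *and* (b). *It changes the price of each node of a non-frozen link by at most $N^4\eta$.*

*Proof* We use induction on the recursion. The case $\eta=0$ follows from Lemma 1(i).

Let $\eta>0$, and consider the change of a non-frozen price after Step 2. Steps 3 and 4 contribute at most $N^8\epsilon$. The recursive call contributes at most $3N^4\gamma$. The addition in Step (5-3) contributes at most $3N^5\gamma$. The total is at most
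$$(N^8+3N^{10}+3N^{11})\,\epsilon\le N^{12}\epsilon/4.\tag{3}$$
Together with the $N^3\eta$ of Refine, this is at most $N^4\eta$.

Conditions (a) and (b) follow by induction unless the round is splitting, so assume that it is. The union of the returned bases is a base of $(\mathbf M')^p$, where $p$ denotes the prices at the end of Step 4. Hence the output $Y$ is a base of $\mathbf M$. Step (5-3) adds a shift, so (a) holds.

For (b), let $(u,v)$ be an exchange pair of $Y$ with no node in a frozen link. It is an exchange pair of a $p$-maximum base of $\mathbf M'$, so $p(u)\ge p(v)$. There are three cases.

- **$p(u)=p(v)$.** Then $(u,v)$ is an exchange pair in one summand $(\mathbf M')^p|V_i$. Induction applies, and both prices receive the same addition.
- **$u$ and $v$ lie in different blocks.** In Step 2 their prices differed by more than $N^{12}\epsilon$. By Lemma 9(2) and inequality (3), their order is the same after Step 4 and in the output.
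- **$p(u)>p(v)$, and they lie in the same block.** Then they lie in the same core, so $u$ belongs to a later group than $v$. The recursive calls reduce the difference of their prices by at most $2N^4\epsilon'$. The additions in Step (5-3) increase it by at least that much.

In each case the returned price of $u$ is at least that of $v$. □

*Proof of Theorem 1* By Lemma 11 and Lemma 1(i), Step 3 of Algorithm 3 produces a state. Only frozen links can be unbalanced or have a nonzero error in it. Step 4 of Algorithm 3 removes all errors and leaves at most $2|F|$ overfull links. Its Step 5 produces a balanced state without errors, so the output is optimal by Section 2.2. This holds for all random choices.

We now count probes. By Lemmas 5 and 8, a round on $m$ links uses
$$O\bigl((m^{3/2}+\min\{b,m\}\,s)\log^3N\bigr)$$
probes in expectation, conditioned on the past, apart from the extra cost of a heavy input. Heavy inputs occur only in splitting rounds. The bounds of Lemma 10 hold for all random choices, so the expected totals are as follows.

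- Continuing and splitting rounds use $O\bigl((N/b)(N^{3/2}+bs)\log^7N\bigr)$ probes.
- Final rounds use $O\bigl((N^{3/2}+Ns)\log^3N\bigr)$ probes, since their instances are disjoint.
- Heavy inputs add $O\bigl((N/s)\,bN\log^3N\bigr)$ probes.
- Restoring the frozen links takes $O(|F|N\log^2N)=O\bigl((N/s)\,bN\log^3N\bigr)$ probes.

Each total is $O(N^{11/6}\log^7N)$, and a probe takes $O(\log N)$ rank queries.

There are polynomially many rounds, and each takes polynomially many operations. Weights and prices are only added, subtracted, compared, and multiplied by small integers or powers of two. Every $\epsilon'$ is zero or the absolute value of a signed sum of distinct weights. For rational weights, all prices therefore have a common denominator of polynomial length. The bounds on price changes above, with Lemma 3(ii) for the last step, keep their absolute values at most $N^{O(1)}\max_e|w(e)|$. □

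## 5 Implementation of the Subroutines

### 5.1 Shortest Paths

*Proof of Lemma 3* We first describe one augmentation from an overfull link $a\notin Z$.

Form a digraph on the links. Each exchange pair $(u,v)$ of $Y$ gives an arc from the link of $u$ to the link of $v$, of length $p(u)-p(v)\ge0$. The *targets* are the empty links and the links of $Z$. No arc enters an overfull link, so every link reachable from $a$, other than $a$, is balanced or empty.

*A target is reachable.* Otherwise, lower the prices of all reachable links by an arbitrary $\delta>0$. No arc leaves them, so $Y$ stays maximum. For a balanced base $Y^\circ$, the quantity $\Delta(\cdot,Y^\circ)$ drops by $\delta$. This is impossible for large $\delta$.

*The augmentation.* Run Dijkstra's algorithm from $a$, breaking ties in favour of fewer arcs, until the first target is scanned. Let $\delta$ be its distance. Lower both prices of each scanned link $e$ by $\delta-\operatorname{dist}(e)$, and call the new prices $p'$. The length of an arc from $e$ to $f$ changes by
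$$\min\{\operatorname{dist}(e),\delta\}-\min\{\operatorname{dist}(f),\delta\}.$$
It stays nonnegative, so $Y$ is $p'$-maximum.

The arcs of the path found now have length zero. No arc of length zero skips forward along the path, because of the tie-breaking. By Lemma 1(iii), applied in $\mathbf M^{p'}$, all exchanges along the path can be made together.

The link $a$ becomes balanced, the target gains one node, and the other links keep their status. No price in $Z$ changes. Every price changes by at most $\delta$. Among the links whose prices change, only $a$ was unbalanced, so $\Delta(\cdot,Y^\circ)$ drops by exactly $\delta$.

Settle$(Z)$ makes such an augmentation from every overfull link outside $Z$. It then does the same for the dual matroid, the prices $-p$ and the complement of $Y$. This interchanges empty and overfull links and preserves $\Delta$. There are at most $2q$ augmentations, and statements (i) and (ii) follow.

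*Claim* An augmentation that scans $k$ links needs $O(k\log^2N)$ probes.

*Proof* Call the nodes of $Y$ in scanned links *red*, and the nodes outside $Y$ in unscanned links *blue*. Red nodes are only added, and blue nodes are only removed. An exchange pair of a red node $u$ and a blue node $v$ costs $\operatorname{dist}(e)+p(u)-p(v)$, where $e$ is the link of $u$. Ties are broken by the number of arcs leading to $e$. Each step of Dijkstra's algorithm needs a cheapest pair. For a given node, one probe finds its cheapest partner in any given set of the other colour.

Following [11], we distribute the red nodes into *bags*. To *build* a bag, regard its nodes and all blue nodes as unmarked, and start at any node of the bag. Mark the current node, and let it *choose* its cheapest unmarked partner, where red partners must come from the bag. That partner becomes the current node. If there is none, restart at an unmarked node of the bag, as long as one exists.

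Building takes at most two probes per node of the bag, and each blue node is chosen by at most one node of the bag. For any exchange pair of a node of the bag and a blue node, the one marked first chooses a pair that is at least as cheap.

When a blue node is removed, each red node that chose it is taken out of its bag and inserted anew. Thus a cheapest pair is always among the chosen pairs whose blue node is still present.

An insertion creates a bag of level zero. Two bags of the same level are merged into a bag of the next level, which is then built. With $I$ insertions there are at most $1+\log_2I$ bags, and $O(I\log I)$ probes are used. At most $2k$ nodes become red and at most $2k$ blue nodes are removed. So $I\le2k+2k(1+\log_2I)$, and $I=O(k\log N)$. □

The first bound in (iii) follows. For the second, reveal whether a link is in $Z$ at the start if it is unbalanced, and otherwise when it is first scanned. An augmentation stops at the first scanned link of $Z$. Hence it reveals at most $1/\mu$ new links in expectation. The total number $X$ of revealed links satisfies $\mathbb EX\le2q+2q/\mu$. Each of the at most $2q$ augmentations scans at most $X$ links, which gives the bound. □

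### 5.2 Auction

Let $(p,Y)$ be a state, let $\delta>0$, and put $h=\lceil\sqrt m\rceil$. The *auction* starts with $x=0$ and maintains a $(p-x)$-maximum base. While some overfull link has a node $u$ with $x(u)<h\delta$, it takes a node of that link with the smaller value of $x$. It increases this value by $\delta$ and updates the base by Lemma 2.

The auction does not need a balanced base to exist. It uses $O(m^{3/2})$ probes and never increases $q$. It also keeps $|x(e^1)-x(e^2)|\le\delta$ for every link.

**Lemma 12** *For every base $Y^\circ$, the final base $Y'$ of the auction satisfies*
$$q(Y')\le q(Y^\circ)+\sqrt m+\frac{\Delta(p,Y^\circ)}{\delta\sqrt m}.$$

*Proof* Put $x_e=\min\{x(e^1),x(e^2)\}$. At the end, every overfull link has $x_e=h\delta$. Only overfull links lose nodes, so a link that is empty at the end was always empty and has $x_e=0$.

Since $Y'$ is $(p-x)$-maximum,
$$x(Y')-x(Y^\circ)\le p(Y')-p(Y^\circ)\le\Delta(p,Y^\circ).$$
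On the other hand,
$$x(Y')\ge\sum_e x_e+h\delta\,q(Y'),\qquad x(Y^\circ)\le\sum_e x_e+h\delta\,q(Y^\circ)+m\delta.$$
Combining the three inequalities gives the statement. □

*Proof of Lemma 4* Run the auction in $\mathbf M^p$ with all prices zero and $\delta=1$, and keep only the final base. Here $\Delta(0,Y^\dagger)=0$ for every base $Y^\dagger$ of $\mathbf M^p$, so Lemma 12 applies. □

*Proof of Lemma 5* We show how to halve the bound $\eta$. Let $Y^\circ$ be the initial base.

1. Change each $p(e^1)$, by at most $\eta$, so that all errors vanish. By (1), we then have $\Delta(p,Y^\circ)\le m\eta$.
2. Run the auction with $\delta=\eta/2$ and adopt the prices $p-x$. The errors are now at most $\eta/2$, and Lemma 12 leaves at most $3\sqrt m$ overfull links.
3. Apply Settle$(\emptyset)$.

This uses $O(m^{3/2}\log^2N)$ probes. The second step changes each price by at most $\sqrt m\,\eta$. By (1) and Lemma 3(ii), the third changes it by at most $3m^{3/2}\eta$. So the three steps change each price by at most $5m^{3/2}\eta\le N^2\eta$.

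Refine performs $15\log_2N$ halvings. The total change of a price is at most $2N^2\eta\le N^3\eta$. □

### 5.3 Spanning Forests

*Proof of Lemma 6* Loops have empty paths, so we may ignore them. Let $k$ be the number of edges.

We use the theorem of Elkin, Emek, Spielman and Teng [9]. Given positive lengths $\ell$ on a multigraph with at most $2N$ edges, one can find in polynomial time a spanning forest $T$ such that the average of $\ell(T[e])/\ell(e)$ over the edges is at most $\alpha=O(\log^3N)$.

Let $L=\sum_e\ell(e)$, and apply this theorem with $1+\lfloor k\ell(e)/L\rfloor$ copies of each edge $e$. We obtain $\sum_e\ell(T[e])\le2\alpha L$. Let $\operatorname{load}_T(f)$ be the number of edges $e$ with $f\in T[e]$. Then the inequality reads
$$\sum_f\ell(f)\operatorname{load}_T(f)\le2\alpha L.$$

As in [1, 25], start with $\ell=1$ and repeat the following $k$ times. Compute such a forest $T$, add it to the list, and multiply each $\ell(f)$ by $1+\operatorname{load}_T(f)/k$.

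At the end, $L\le k\exp(2\alpha)$. Since $1+y\ge2^y$ for $0\le y\le1$, we also have $\ell(f)\ge2^{\lambda(f)}$, where $\lambda(f)$ is the average load of $f$ over the list. Hence $\lambda(f)\le\log_2k+3\alpha$.

For a set $B$, the number of edges $e$ for which $\{e\}\cup T[e]$ meets $B$ is at most $|B|+\sum_{f\in B}\operatorname{load}_T(f)$. Averaging over the list proves the lemma with $\Lambda=1+\log_2N+3\alpha$. □

## 6 Rank-Maximal Matroid Intersection

Unused ranks can be discarded, so assume $R\le n$. Give each element of rank $i$ the weight $(n+1)^{R-i}$. One element of rank $i$ then outweighs all elements of later ranks together. So the maximum-weight common independent sets are exactly the rank-maximal ones.

These weights can have $\Theta(n\log n)$ bits, which makes the bounds in Table 1 that depend on $W$ more than quadratic for $r=\Theta(n)$. The query bound of Theorem 1 is unaffected.

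**Theorem 2** *For two matroids on $n$ elements given by rank oracles, and any number of ranks, a rank-maximal common independent set can be found by a randomized algorithm that is always correct, runs in polynomial time, and makes $O(n^{11/6}\log^8n)$ rank queries in expectation.*

## References

1. R. Andersen and U. Feige. Interchanging distance and capacity in probabilistic mappings. arXiv:0907.3631, 2009.
2. J. Blikstad. Breaking $O(nr)$ for matroid intersection. In *ICALP*, 2021.
3. J. Blikstad, J. van den Brand, S. Mukhopadhyay, and D. Nanongkai. Breaking the quadratic barrier for matroid intersection. In *STOC*, 2021.
4. J. Blikstad and T.-W. Tu. Efficient matroid intersection via a batch-update auction algorithm. arXiv:2410.14901, 2024.
5. C. Brezovec, G. Cornuéjols, and F. Glover. Two algorithms for weighted matroid intersection. *Mathematical Programming*, 36:39–53, 1986.
6. D. Chakrabarty, Y. T. Lee, A. Sidford, S. Singla, and S. C.-W. Wong. Faster matroid intersection. In *FOCS*, 2019.
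7. A. Dudeja and M. Grilnberger. A weighted-to-unweighted reduction for matroid intersection. arXiv:2602.15702, 2026.
8. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87, 1970.
9. M. Elkin, Y. Emek, D. A. Spielman, and S.-H. Teng. Lower-stretch spanning trees. *SIAM Journal on Computing*, 38:608–628, 2008.
10. A. Ene and H. L. Nguyen. A faster scaling algorithm for maximum weight matroid intersection. arXiv:2611.15822, 2026.
11. D. Eppstein. Dynamic Euclidean minimum spanning trees and extrema of binary functions. *Discrete & Computational Geometry*, 13:111–122, 1995.
12. S. Forster, D. Nanongkai, T. Saranurak, L. Yang, and S. Yingchareonthawornchai. Computing and testing small connectivity in near-linear time and queries via fast local cut algorithms. In *SODA*, 2020.
13. A. Frank. A weighted matroid intersection algorithm. *Journal of Algorithms*, 2:328–336, 1981.
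14. A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.
15. S. Fujishige and X. Zhang. An efficient cost scaling algorithm for the independent assignment problem. *Journal of the Operations Research Society of Japan*, 38:124–136, 1995.
16. H. N. Gabow and R. E. Tarjan. Faster scaling algorithms for network problems. *SIAM Journal on Computing*, 18:1013–1036, 1989.
17. A. Gupta and K. Talwar. Approximating unique games. In *SODA*, 2006.
18. C.-C. Huang, N. Kakimura, and N. Kamiyama. Exact and approximation algorithms for weighted matroid intersection. *Mathematical Programming*, 177:85–112, 2019.
19. M. Iri and N. Tomizawa. An algorithm for finding an optimal "independent assignment". *Journal of the Operations Research Society of Japan*, 19:32–57, 1976.
20. R. W. Irving, T. Kavitha, K. Mehlhorn, D. Michail, and K. E. Paluch. Rank-maximal matchings. *ACM Transactions on Algorithms*, 2:602–610, 2006.
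21. E. L. Lawler. Matroid intersection algorithms. *Mathematical Programming*, 9:31–56, 1975.
22. Y. T. Lee, A. Sidford, and S. C.-W. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In *FOCS*, 2015.
23. H. L. Nguyen. A note on Cunningham's algorithm for matroid intersection. arXiv:1904.04129, 2019.
24. J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 41:338–350, 1993.
25. H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.
26. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
27. M. Shigeno and S. Iwata. A dual approximation approach to weighted matroid intersection. *Operations Research Letters*, 18:153–156, 1995.
28. É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 5:247–255, 1985.
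29. T.-W. Tu. Subquadratic weighted matroid intersection under rank oracles. In *ISAAC*, 2022.
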